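# When Does Stability Imply Convergence of an H-Valued Robbins–Monro Process?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ali and Elnagar [1], following Yin and Zhu [16], studied a Robbins–Monro process with varying truncations in a Hilbert space. Their aim was to deduce convergence from stability of the root alone. We determine when this is possible in infinite dimension, for additive Wiener noise and a gain with $\int a=\infty$ and $\int a^2<\infty$.

For $L$-Lipschitz operators with a continuous second derivative that is bounded outside each ball about the root, global asymptotic stability guarantees convergence if and only if $\int_0^\infty a(t)^2\exp(2L\int_0^t a)\,dt<\infty$. When the integral diverges, there is such an operator for which, with probability one, the process is bounded and does not converge even weakly.

For operators with a concave modulus of continuity $\omega$, and gains with $a'=O(a^2)$, uniform global asymptotic stability guarantees convergence if and only if $\int_0^1du/\omega(u)=\infty$. For Hölder operators even exponential stability is insufficient.

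Finally, for a root with exponentially stable linearization, we give a different truncation rule that restores convergence, and also asymptotic normality under the usual condition on the gain.

## 1. Formulation of the problem

Let $H$ be a real, separable, infinite-dimensional Hilbert space, and let $f:H\to H$ have a root $\theta$. Let $W$ be a Wiener process in $H$ with trace-class covariance $Q\ne0$. Fix $x^*\in H$ and levels $\|x^*\|<M(1)<M(2)<\cdots\to\infty$. The truncated process solves

$$dx(t)=-a(t)f(x(t))\,dt+a(t)\,dW(t),\qquad x(0)=x^*. \tag{1.1}$$

Its $k$-th run ends when $\|x\|$ reaches $M(k)$, and the next run starts from $x^*$. In Theorems 1 and 2 one may also take $M\equiv\infty$. The *mean equation* is

$$\dot x=-f(x), \tag{1.2}$$

and $\varphi_s$ denotes its flow. We ask when stability of $\theta$ for (1.2) forces $x(t)\to\theta$.

**Remark 1.** In finite dimension, for locally Lipschitz $f$, global asymptotic stability suffices for every gain considered here. This is the ODE method of Ljung [10] and Kushner and Clark [9], combined with the truncations of Chen and Zhu [5]. Infinite-dimensional results use further hypotheses, such as precompact paths [4], uniform monotonicity [14] or contractivity [8].

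The closest predecessor of Theorem 1 is the shadowing theorem of Hirsch [7] and Benaïm [3, 4], which requires a strict inequality between exponential rates. We use their idea of following the process backwards along the flow. Mironchenko and Wirth [11] showed that several deterministic stability notions cease to be equivalent in infinite dimension. Our main contributions are the necessity results, Theorems 2 and 3(b), in which the noise law is prescribed in advance.

**Remark 2.** Put $A(t)=\int_0^ta$. All proofs use the time $s=A(t)$. With $\sigma(s)^2=a(t)$ and a new Wiener process of covariance $Q$, again written $W$, equation (1.1) becomes

$$dx_s=-f(x_s)\,ds+dN_s,\qquad N_s=\int_0^s\sigma\,dW .$$

We write $v(s)^2=\int_s^\infty\sigma^2$, and $\mathcal F_s$ for the filtration. In proofs we translate $\theta$ to $0$ and write $B(r)$ for the closed ball of radius $r$ about it. The constant $C$ may change from line to line.

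## 2. Assumptions

**A1.** The gain $a$ is positive and continuous on $[0,\infty)$, with $\int a=\infty$ and $\int a^2<\infty$. This is assumed throughout.

**A2.** The gain is $C^1$ and $|a'|\le Ca^2$. Equivalently, $(\log\sigma)'$ is continuous and bounded.

**A3($L$).** The operator $f$ is $L$-Lipschitz, where $L>0$, and is $C^2$ on $H\setminus\{\theta\}$. Its second derivative is bounded outside each ball about $\theta$.

**A4($\omega$).** On each bounded set, $\|f(x)-f(x')\|\le C\omega(\|x-x'\|)$. Here $\omega$ is continuous, concave, nondecreasing, and zero exactly at $0$.

**(S)** *Global asymptotic stability.* For every $x$, $\varphi_sx\to\theta$. Also $\sup_{s\ge0}\|\varphi_sx-\theta\|\to0$ as $x\to\theta$.

**(US)** *Uniform global asymptotic stability.* (S) holds, and the orbits starting in any bounded set are uniformly bounded and converge uniformly.

The decisive quantity for A3($L$) is

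$$I_L=\int_0^\infty a(t)^2e^{2LA(t)}\,dt=\int_0^\infty\sigma(s)^2e^{2Ls}\,ds. \tag{2.1}$$

**Example 1.** For $a(t)=c(1+t)^{-\gamma}$ with $\frac12<\gamma\le1$, we have $I_L<\infty$ exactly when $\gamma=1$ and $2cL<1$. For $a(t)=1/((2+t)\log(2+t))$, every $I_L$ is finite.

**Example 2.** Let $K$ be the space of real functions in $L^2(\mathbb R)$ whose Fourier transforms are supported in $[-\frac14,\frac14]$. The operator $Jz=-z'$ on $K$ is skew-adjoint, $\|J\|\le\frac14$, and $e^{sJ}z=z(\cdot-s)$.

Let $T$ be multiplication by $e^{-p^2}$, $p\in\mathbb R$, followed by projection onto $K$. Put $f=\gamma T-J$ with $\gamma>0$. Then $\langle f(x),x\rangle>0$ for $x\neq0$, so $V=\|x\|^2$ satisfies the Liapunov condition of [1]. For a nonzero Schwartz function $x^*\in K$ and small $\gamma$, Duhamel's formula gives

$$\|\varphi_sx^*-e^{sJ}x^*\|\le\gamma\int_0^\infty\|Te^{rJ}x^*\|\,dr<\tfrac12\|x^*\|.$$

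Thus Theorem 2 of [1] fails as stated, even without noise. For this reason we assume convergence of (1.2) directly.

## 3. Main Results

We begin with a bound for the remaining noise.

**Lemma 3.1.** *Let $\tilde N_s=\int_0^s\sigma(r)U_r\,dW_r$, where $U_r$ is a continuous deterministic family of contractions. Almost surely $\tilde N$ converges, and $\|\tilde N_\infty-\tilde N_s\|\le\frac12v(s)^{1/2}$ for all large $s$.*

**Proof.** The martingale is bounded in $L^2$. For large $j$ define $s_j$ by $v(s_j)=2^{-j}$. Doob's inequality gives

$$\mathbb P\Big(\sup_{s\ge s_j}\|\tilde N_s-\tilde N_{s_j}\|>2^{-j/2}/8\Big)\le C2^{-j}.$$

Apply the Borel–Cantelli lemma. ∎

**Theorem 1.** *If $I_L<\infty$ and $f$ satisfies A3($L$) and (S), then with probability one there are finitely many truncations and $x(t)\to\theta$.*

**Proof.** Let $\tau$ be the starting time of a run. On $\{\tau<\infty\}$, let $X$ be the untruncated solution with $X_\tau=x^*$.

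Fix $\gamma>0$. By (S), choose $r>0$ so that orbits from $B(3e^Lr)$ stay in $B(\gamma)$. Then choose $r'>0$ so that orbits from $B(r')$ stay in $B(r/3)$. By (S) and continuity of the flow, there are $\delta\in(0,r]$ and $R\ge\gamma$ such that orbits starting within $\delta$ of $x^*$ stay in $B(R)$.

The backward orbit of a point outside $B(r/3)$ avoids $B(r')$. At such points the variational equations give

$$\|D\varphi_{-s}\|\le e^{Ls},\qquad\|D^2\varphi_{-s}\|\le Ce^{2Ls}\qquad(s\ge0).$$

Put $\tau_n=\tau+n$, and let $\tau_n'$ be the first time from $\tau_n$ onwards at which $X\in B(r)$. Define

$$Z^n_s=\varphi_{\tau_n-s}(X_s),\qquad\tau_n\le s\le\tau_n'.$$

Apply Itô's formula [6] coordinatewise, after a smooth cutoff inside $B(r)$. The terms containing $f$ cancel, leaving

$$dZ^n_s=\sigma\,D\varphi_{\tau_n-s}(X_s)\,dW_s+\tfrac12\sigma^2\operatorname{tr}\big(D^2\varphi_{\tau_n-s}(X_s)Q\big)\,ds .$$

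The quadratic variation of the first term and the total variation of the second are at most $CI_Le^{-2L\tau_n}$.

In particular, $Z^n$ has a limit $Z$ on $\{\tau_n'=\infty\}$. Choose $T$ with $\|\varphi_TZ\|<r'$. For large $s$ we then have $\varphi_TZ^n_s\in B(r')$, hence $X_s\in B(r/3)$, a contradiction. So $X$ visits $B(r)$ at arbitrarily late times.

Call $n$ *bad* if $\sup_s\|Z^n_s-X_{\tau_n}\|>\delta$, or if $N$ oscillates by more than $r$ on $[\tau_n,\tau_{n+1}]$. The Doob and Markov inequalities give

$$\mathbb P(n\text{ is bad}\mid\mathcal F_\tau)\le Ce^{-2L(\tau+n)}. \tag{3.1}$$

Suppose that no $n\ge m$ is bad and that $X$ visits $B(r)$ at or after $\tau_m$. We claim that it stays in $B(\gamma)$ from that visit on. Given a later time $s$, let $s_0\in[\tau_{n-1},\tau_n)$ be the last visit up to $s$. Gronwall's inequality gives $\|X\|\le2e^Lr$ on $[s_0,\tau_n]$. If $s>\tau_n$, then $X_s=\varphi_{s-\tau_n}Z^n_s$ with $\|Z^n_s\|\le3e^Lr$. This proves the claim. By (3.1) only finitely many $n$ are bad, and $\gamma$ was arbitrary, so $X_s\to0$.

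If no $n$ is bad, $X$ stays in $B(R)$: use $Z^0$ until the first visit to $B(r)$, and the claim afterwards. Let $\tau^{(k)}$ be the $k$-th truncation time. For large $k$, (3.1) now yields

$$\mathbb P(\tau^{(k+1)}<\infty)\le C\,\mathbb Ee^{-2L\tau^{(k)}} .$$

On a bounded time interval, Gronwall's inequality bounds all runs uniformly. Hence $\tau^{(k)}\to\infty$, and the right side tends to zero. ∎

The converse uses the space $K$ of Example 2 as a clock that can run forever inside a ball. Fix a smooth nondecreasing $h$ with $h=0$ on $(-\infty,\frac12]$ and $h=1$ on $[\frac34,\infty)$. Since $h''$ is bounded, $(h')^2\le C\min(h,1-h)$. For a Borel set $E\subset\mathbb R$ and $0\ne z\in K$, put

$$\mu_E(z)=\|z\|^{-2}\int_Ez^2,\qquad\chi_E(z)=h(\mu_E(z)),\qquad\chi_E(0)=0.$$

**Lemma 3.2.** *The function $\chi_E$ is smooth off $0$. Uniformly in $E$, we have $\|D^j\chi_E\|\le C_j\|z\|^{-j}$ and $\|D\chi_E\|\le C\sqrt{\chi_E}/\|z\|$. If $e^{-sJ}z_s/\|z_s\|$ converges, there is $d$ such that, for all large $s$ and all $E$,*

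$$\chi_E(z_s)=\begin{cases}1&\text{if }[s-d,s+d]\subset E,\\0&\text{if }[s-d,s+d]\cap E=\emptyset.\end{cases} \tag{3.2}$$

**Proof.** The bounds follow by differentiating a quotient of quadratic forms. Choose $d$ so that $\mu_{[-d,d]}$ exceeds $\frac34$ at the limit. Then $\mu_{[s-d,s+d]}(z_s)\ge\frac34$ for large $s$. ∎

**Theorem 2.** *Suppose $I_L=\infty$. For every $Q\neq0$, $x^*$ and $M$, the following hold.*

*(a) There is an operator satisfying A3($L$) and (S) for which, with probability one, the process is bounded, is truncated finitely often, has no weak limit, and satisfies $\liminf\|x(t)-\theta\|>0$.*

*(b) For every $p<1$, the same conclusions hold with probability at least $p$ for an operator which is, in addition, $C^\infty$ on $H$, with bounded second derivative, and affine and strongly monotone near $\theta$.*

The operator alternately contracts and amplifies one coordinate, and moves towards the root when that coordinate is still small after amplification. The contractions are long enough to erase every initial condition, but the noise survives them.

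**Proof.** Rescaling time, we take $L=1$. Let $Qe_0=qe_0$ with $\|e_0\|=1$ and $q>0$. Identify $e_0^\perp$ with $K$, and write $x=(y,z)$ and $W=(\sqrt q\,\beta,W')$. The standard Brownian motion $\beta$ is independent of $W'$. Place the root so that $x^*=(y^*,z^*)$ has $z^*\ne0$.

*Step 1: the operator.* Starting from $b_0=0$, set

$$c_k=b_{k-1}+T_k,\qquad b_k=c_k+2(T_k-k).$$

Because $I_1=\infty$, we can choose $T_k\ge4k$ successively so that

$$\int_{b_{k-1}+k}^{c_k-k}\sigma(s)^2e^{2(s-b_{k-1})}\,ds\ge e^{8k}. \tag{3.3}$$

Let $E=\bigcup_k[c_k,b_k]$ and $F=\bigcup_k[b_k-2k,b_k-k]\subset E$.

Put $\varepsilon(s)=v(s)^{1/4}$ and $\kappa(r)=\sum_{j\ge1}\kappa_jh(2^jr)$. We choose $0<\kappa_j\le2^{-j}\kappa_0$ so that $\kappa_j\le2^{-j}\sigma(s)^2$ on the compact set where $2\varepsilon(s)\ge2^{-j-1}$. Then $\kappa$ is smooth, positive and nondecreasing on $(0,\infty)$, and

$$\kappa\le\kappa_0,\qquad r|\kappa'|+r^2|\kappa''|\le C\kappa_0,\qquad\kappa(2\varepsilon(s))\le\sigma(s)^2. \tag{3.4}$$

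Let $u=y/\|z\|$ and $\psi(u)=h(1+\lambda\log(|u|/\delta))$, with $\lambda=1/(4\max h')$. Thus $\psi=1$ for $|u|\ge\delta$ and $\psi=0$ for $|u|\le\delta_0:=\delta e^{-1/(2\lambda)}$. Also $0\le u\psi'\le\min(\frac14,C\sqrt\psi)$. The constants $\delta\le\frac14$ and $\kappa_0\le\frac1{16}$ are fixed in Step 2. Define

$$\alpha_0=\tfrac32\chi_E(z)(1-\psi(u))+\tfrac12\psi(u),\qquad\rho_0=\kappa(\|z\|)\,\chi_F(z)\,\big(1-h(8|u|/\delta_0)\big),$$

with $\alpha_0=\frac12$ and $\rho_0=0$ when $z=0$.

For part (a), take $\alpha=\alpha_0$, $\rho=\rho_0$ and $G=1$. For part (b), take a small $r_0>0$, put $G=h(\|z\|/r_0)$, and let

$$\alpha=G\alpha_0+\tfrac12(1-G),\qquad\rho=G\rho_0+\kappa_0(1-G)\big(1-h(|y|/r_0)\big).$$

In both cases the operator is

$$f(y,z)=\big((1-\alpha)y,\ (\rho-J)z\big). \tag{3.5}$$

*Step 2: regularity.* In case (a), $f$ is linear on the cone $|y|>\delta\|z\|$. On the cone $|y|<2\delta\|z\|$, the norms of $z$ and $x$ are comparable. So $f$ is smooth off $0$, with $\|f''(x)\|\le C/\|x\|$. In case (b), $f$ is smooth everywhere, $f''$ is bounded, and $f=(y/2,(\kappa_0-J)z)$ near $0$. The two operators agree outside $B(2r_0)$.

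It remains to check the Lipschitz constant. We have

$$\partial_y(\alpha_0y)=\alpha_0+\tfrac12u\psi'(1-3\chi_E).$$

If $\chi_E\le\frac13$, then $\alpha_0\le\frac12$ and the last term lies in $[0,\frac18]$. Otherwise $\frac12\le\alpha_0\le\frac32$ and the last term lies in $[-\frac14,0]$. Consequently $\alpha/2\le\partial_y(\alpha y)\le\frac32$, and

$$|1-\partial_y(\alpha y)|\le1-\alpha/3 .$$

The derivative $D_z\alpha$ vanishes for $|u|\ge\delta$. On the support of $\rho_0$ we have $\chi_F\le\chi_E=\frac23\alpha_0$. Lemma 3.2, (3.4) and the bounds on $h'$ and $\psi'$ therefore give

$$\|yD_z\alpha\|\le C\delta\sqrt\alpha,\qquad\|z\|\,|\partial_y\rho|\le C_\delta\kappa_0\sqrt\alpha,\qquad\|D_z((\rho-J)z)\|\le\tfrac14+C\kappa_0 .$$

Choose $\delta$, and then $\kappa_0$, so small that the first two bounds are at most $\sqrt{\alpha/6}$ and the third is at most $\frac12$. Then $\|f'\|$ is at most the largest eigenvalue of

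$$\begin{pmatrix}1-\alpha/3&\sqrt{\alpha/6}\\ \sqrt{\alpha/6}&1/2\end{pmatrix},$$

which equals $1$. Thus A3(1) holds.

*Step 3: the mean equation satisfies (S).* Along an orbit, $\|z\|$ is nonincreasing, and $\dot y=-y/2$ whenever $|y|\ge\delta\|z\|$. Hence $\max(|y|,\|z\|)$ is nonincreasing, and $\limsup|y|\le\delta r$, where $r=\lim\|z\|$. It suffices to exclude $r>0$, which would require $\int\rho\,ds<\infty$.

Suppose $r>0$. In case (b), if $h(r/r_0)<1$, then eventually $|y|\le r_0/2$ and $\rho$ is bounded below by a positive constant. So we may assume $G=1$ along the orbit.

The vector $e^{-sJ}z_s/\|z_s\|$ is constant, so (3.2) applies. On $[b_{k-1}+d,c_k-d]$ we have $\alpha\le\frac12$. After a time bounded independently of $k$, this gives $|y|\le\delta_0r$ and hence $\alpha=0$. Thus $|y(c_k-d)|\le Ce^{-T_k}$. Since $\alpha-1\le\frac12$ always, $|y|\le Ce^{-k}$ throughout $[c_k,b_k]$. For large $k$ it follows that $\rho\ge\kappa(r)$ on $[b_k-2k+d,b_k-k-d]$. Hence $\int\rho\,ds=\infty$, a contradiction.

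*Step 4: the random clock.* Consider the process in case (a). Put

$$\zeta_s=e^{-sJ}z_s,\qquad n_s=\int_s^\infty\sigma e^{-rJ}\,dW'_r,\qquad m_s=\sqrt q\int_s^\infty\sigma\,d\beta,$$

and let $\eta=\zeta+n$ and $Y=y+m$. Within a run,

$$\dot\eta=-\rho(\eta-n),\qquad\dot Y=(\alpha-1)(Y-m). \tag{3.6}$$

So $\|\eta\|$ cannot increase while it exceeds $\sup\|n\|$. Likewise $|Y|$ cannot increase while it exceeds $\delta\sup\|z\|+\sup|m|$. All runs therefore share one finite random bound, and there are finitely many truncations.

From now on $s$ is past the last truncation, and so large that $\|n\|,|m|\le\varepsilon^2$ and $\varepsilon\le\frac14$. This is possible by Lemma 3.1.

When $\|\eta\|\le\varepsilon$, (3.4) gives $\rho\le\sigma^2$ and $\|\dot\eta\|\le\sigma^2$. On the other hand $\dot\varepsilon=-\sigma^2/(8\varepsilon^7)<-\sigma^2$. Thus $\|\eta\|-\varepsilon$ increases whenever it is nonpositive. Either $\|\eta\|\ge\varepsilon$ eventually, or $\|\eta\|<\varepsilon$ eventually.

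In the second case $\eta\to0$, $\int\rho\,ds<\infty$, and $\|\eta_s\|\le v(s)^2$ for all large $s$. If $W'=0$, this contradicts $z^*\ne0$. Otherwise $n_s$ is a centered Gaussian vector independent of $\zeta_s$. Its covariance has eigenvalues $\lambda_i$ with sum $q'v^2$, where $q'=\operatorname{tr}Q-q>0$. Hence

$$\mathbb P(\|\eta_s\|\le v^2)\le3\,\mathbb Ee^{-\|\zeta_s+n_s\|^2/v^4}\le3\prod_i(1+2\lambda_i/v^4)^{-1/2}\le3(1+2q'/v^2)^{-1/2}\to0. \tag{3.7}$$

By Fatou's lemma the second case has probability zero.

So eventually $\|\eta\|\ge\varepsilon$, and $\|n\|\le\min(\|\eta\|^2,\varepsilon\|\eta\|)$. By (3.6), the rate $\tilde\rho=-\frac d{ds}\log\|\eta\|$ lies in $[\rho/2,2\rho]$, and

$$\Big\|\frac d{ds}\frac\eta{\|\eta\|}\Big\|\le\frac{\rho\|n\|}{\|\eta\|}\le\rho\|\eta\|\le-2\frac d{ds}\|\eta\|.$$

The direction of $\eta$ therefore converges, and so does that of $\zeta$. Thus (3.2) holds with a random $d$.

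*Step 5: the damping stops.* Let $U=Y/\|\eta\|$. From (3.6),

$$|\dot U-(\alpha-1+\tilde\rho)U|\le\varepsilon,\qquad0\le\tilde\rho\le\tfrac18. \tag{3.8}$$

If $|U|\ge1$, then $|u|\ge\delta$ and $\alpha=\frac12$. Hence $U$ is bounded and $u-U\to0$.

Put $s_k=b_{k-1}+k$ and $s_k'=b_k-3k$. Since $\alpha\le\frac12$ on $[b_{k-1}+d,c_k-d]$, (3.8) shows that

$$\sup\{|u_s|:s_k\le s\le c_k+d\}\to0. \tag{3.9}$$

We claim that, for all large $k$, $|u|$ exceeds $\delta_0$ somewhere in $[s_k,s_k']$. On this deterministic interval, let $(\tilde y,\tilde z)$ start from $x_{s_k}$ and solve

$$d\tilde z=J\tilde z\,ds+\sigma\,dW',\qquad d\tilde y=\big(\tfrac32\chi_E(\tilde z)-1\big)\tilde y\,ds+\sigma\sqrt q\,d\beta .$$

Given $\mathcal F_{s_k}$ and $W'$, the variable $\tilde y(s_k')$ is Gaussian with variance

$$V_k=q\int_{s_k}^{s_k'}\sigma(r)^2\exp\Big(\int_r^{s_k'}(3\chi_E(\tilde z_s)-2)\,ds\Big)dr .$$

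So the event $\{V_k\ge e^{2k},\ |\tilde y(s_k')|\le k\}$ has probability at most $ke^{-k}$, and occurs only finitely often.

Suppose $k$ is large and $|u|\le\delta_0$ throughout $[s_k,s_k']$. There $\psi=0$, and $\chi_F=0$ by (3.2), so $(y,z)=(\tilde y,\tilde z)$. For $r\le c_k-k$, (3.2) bounds the exponent in $V_k$ from below by

$$-2(c_k+d-r)+(s_k'-c_k-d)=2(r-b_{k-1})-5k-3d .$$

By (3.3), $V_k\ge qe^{3k-3d}\ge e^{2k}$. Since $y$ is bounded, the exceptional event occurs. This proves the claim.

By (3.9), the time at which $|u|>\delta_0$ comes after $c_k+d$. On $[c_k+d,b_k-d]$ we have $\chi_E=1$. If $|U|=\delta_0/2$ there, then $\alpha=\frac32$, and (3.8) gives $\frac d{ds}|U|\ge\delta_0/4-\varepsilon>0$. Hence $|U|\ge\delta_0/2$ throughout $[s_k',b_k-d]$.

These intervals contain all late times at which $\chi_F>0$. Therefore $\rho=0$ eventually, and $\|z_s\|$ has a positive limit. Moreover $\limsup|y|>0$, while $\liminf|y|=0$ by (3.9). This proves (a).

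*Step 6: part (b).* The process in (a) almost surely never hits $0$. If $W'=0$, this holds because $z$ never vanishes. Otherwise, project a run onto two orthonormal eigenvectors of $Q$ with positive eigenvalues. By Girsanov's theorem and localization, this projection, like planar Brownian motion, does not hit $0$ after the start of the run.

Together with (a), this gives $\inf_s\|x_s\|>0$ almost surely. Choose $r_0$ so that $\mathbb P(\inf_s\|x_s\|>2r_0)\ge p$. On that event the processes for the two operators coincide. ∎

**Remark 3.** Steps 4 and 5 apply to any adapted rule for returning to $x^*$, on the event that it acts finitely often. No such rule can make the process in (a) converge after finitely many truncations.

The same criterion governs the discrete procedure.

**Corollary.** *Let $x_{n+1}=x_n-a_nf(x_n)+a_n\xi_n$, with independent $N(0,Q)$ errors, $a_n>0$, $\sum a_n=\infty$ and $\sum a_n^2<\infty$. In the $k$-th run, replace an iterate of norm at least $M(k)$ by $x^*$. Then Theorems 1 and 2(a) hold with $I_L$ replaced by $\sum a_n^2e^{2LA_n}$, where $A_n=\sum_{j<n}a_j$.*

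**Proof.** Put $\sigma^2=a_n$ on $[A_n,A_{n+1})$, and realize $a_n\xi_n$ as the increment of $N$ there. The sum is comparable to $\int\sigma^2e^{2Ls}ds$. The Euler interpolation solves $dx=(-f(x)+\Delta)\,ds+dN$, where

$$\|\Delta_s\|=\|f(x_s)-f(x_{A_n})\|\le L\sigma^2(L\|x_{A_n}\|+g_s),\qquad g_s=\|W_s-W_{A_n}\|/\sigma,$$

and $\mathbb Eg_s^2\le\operatorname{tr}Q$.

In Theorem 1, Gronwall's inequality gives $\mathbb E(\|\Delta_s\|\mid\mathcal F_\tau)\le C\sigma^2e^{L(s-\tau)}$. The extra variation of $Z^n$, and $\int_{\tau_n}^{\tau_{n+1}}\|\Delta\|$, thus have conditional mean at most $Ce^{-2L\tau-Ln}$. This bound replaces (3.1), with $N+\int\Delta$ in the definition of a bad index.

In Theorem 2(a), the bound of Step 4 acquires the term $C\int\|\Delta\|$. Since $\int\sigma^2(1+g)<\infty$ almost surely, Gronwall's inequality again bounds all runs. Markov's inequality at the times $s_j$ of Lemma 3.1 then gives $\int_s^\infty\|\Delta\|\le v(s)^{3/2}$ eventually. Add the corresponding tail integrals of $\Delta$ to $n$ and $m$, so that (3.6) is unchanged.

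In (3.7), use the Gaussian part of $n$ and the radius $2v^{3/2}$. The probability still tends to zero. If $W'=0$, use instead that $I-a_n(\rho-J)$ is injective and reduces norms by at most the factor $|1-a_n\rho|$.

In Step 5, round $s_k,s_k'$ to the grid and define $(\tilde y,\tilde z)$ by the Euler recursion. The exponentials in $V_k$ become products, which are comparable to them because $\sum a_n^2<\infty$. The remaining steps are unchanged. ∎

We now strengthen (S) to (US). The obstruction then lies in the modulus of continuity.

**Theorem 3.** *(a) Suppose $\int_0^1du/\omega(u)=\infty$. If $f$ satisfies A4($\omega$) and (US), then with probability one the process is well defined, is truncated finitely often, and converges to $\theta$.*

*(b) Suppose $\int_0^1du/\omega(u)<\infty$ and A2 holds. For every $Q\ne0$, $x^*$ and $M$, there is a $C^\infty$ operator satisfying A4($\omega$), equal to $x-\theta$ near $\theta$, with*

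$$\|\varphi_sx-\theta\|\le Ce^{-s/3}\|x-\theta\|\qquad(x\in H,\ s\ge0),$$

*for which, with positive probability, no truncation occurs and $\inf_t\|x(t)-\theta\|>0$.*

Taking $\omega(u)=u\log^2(1/u)$ near $0$ gives an operator in (b) that is Hölder on bounded sets with every exponent below one.

**Proof of (a).** This is the usual comparison argument. We use Osgood's theorem in Banach spaces (cf. [13]): a continuous equation whose modulus in the state variable satisfies $\int_0^1du/\omega=\infty$ has unique local solutions. Apply it to $x-N$. Since $f$ is bounded on bounded sets, each run continues until it is truncated. Every completed run must travel from $x^*$ to the first truncation sphere, so truncation times cannot accumulate.

Fix $R>0$ and $\gamma\in(0,1)$. Let $B(R')$ contain the orbits from $B(R)$. Choose $\delta\le\min(\gamma,R)$ so that orbits from $B(\delta)$ stay in $B(\gamma)$. Choose $T$ with $\varphi_TB(R)\subset B(\delta/2)$.

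By Bihari's inequality on $B(R'+1)$, an untruncated solution started late enough in $B(R)$ stays within $\delta/2$ of the corresponding orbit for time $T$. Iterating, it stays in $B(R'+1)$ forever, and in $B(2\gamma)$ after time $T$. Taking $R\ge\|x^*\|$ shows that the truncations stop. The process is then bounded. Taking $R$ to be its bound and letting $\gamma\to0$ proves convergence. ∎

**Proof of (b).** Here the operator damps the state unless one coordinate changes sign on schedule. An orbit of (1.2) can never change that sign, but the process can.

*Step 1: the operator.* Write $H=\mathbb Re_0\oplus\mathbb R^2\oplus K$ and $x=(y,w,z)$, with $e_0$ as before. By placing the root and choosing the unit of length, arrange that $x^*=(0,w^*,z^*)$ with $w^*=(1,0)$ and $\|z^*\|=1$, and that no truncation occurs within distance $4$ of $x^*$. Choose $d$ with $\mu_{[-d,d]}(z^*)\ge0.99$. Let $J_0$ generate unit-speed rotations of $\mathbb R^2$.

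Concavity gives $\int_u^{\sqrt u}dt/\omega(t)\ge u\log(1/u)/(2\omega(u))$. Hence

$$\frac{\omega(u)}{u\log(1/u)}\to\infty\qquad(u\to0). \tag{3.10}$$

Fix $\eta=2^{-j_0-2}\le\frac18$ so small that

$$\omega(t)\ge3200\,t\quad(t\le4\eta),\qquad128\int_0^{4\eta}\frac{dt}{\omega(t)}\le\frac1{100}. \tag{3.11}$$

Put $\sigma_n=\sigma(n/100)$. By A1 and A2, $\sum\sigma_n^2<\infty$. Choose increasing integers $k_n>j_0$ with $\omega(2^{-k_n})\le\sigma_n$, and let $q_j=(\min\{n:k_n\ge j\})^{1/2}$. Define

$$\Omega(y,z)=\sum_{j>j_0}\chi_{[q_j,\infty)}(z)\,\omega(2^{-j})\big[h(2^j|y|)-h(2^{j-1}|y|)\big].$$

Since $q_j\to\infty$, the sum is locally finite for $z\ne0$, so $\Omega$ is smooth there. It vanishes for $|y|\ge3\eta$. The $j$-th term is supported in $2^{-j-1}\le|y|\le2^{-j+1}$, so

$$0\le\Omega\le2\omega(|y|),\qquad|\partial_y\Omega|\le C\omega(|y|)/|y|,\qquad\|D_z\Omega\|\le C/\|z\|.$$

By concavity, the first two bounds give the modulus $C\omega$ in $y$.

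Let $0\le\Gamma\le1$ be a smooth function of $\|w\|$ and $\|z\|$. Take it equal to $1$ when both norms lie in $[0.9,1.1]$, and zero unless both lie in $[0.8,1.2]$. Let $D=[-d,S+d]$, with $S$ chosen in Step 3. We define $-f$ as the right side of

$$\dot y=-y-99\,\Gamma y+\Gamma w_1\Omega,\qquad\dot w=(\Gamma_0J_0-\rho)w,\qquad\dot z=(\Gamma_0J-\rho)z,$$

where $\Gamma_0=h(\|(w,z)\|)$ and

$$\rho=1-\Gamma+\Gamma\,(1-\chi_D(z))\sum_\pm h(\pm2w_1)\big(1-h(\pm y/\eta)\big)\in[0,1].$$

This operator is smooth, satisfies A4($\omega$), and is the identity near $0$.

*Step 2: exponential stability.* The hyperplane $y=0$ is invariant, so an orbit keeps the sign of $y$. Suppose $y\le0$; the other case is symmetric. The norm of $(w,z)$ is nonincreasing, and once it falls below $1$ we have $\Gamma=0$ and $\rho=1$. If $w=0$ or $z=0$, then $\rho=1$ throughout.

In the remaining situation $\Gamma_0=1$, so the directions of $w$ and $z$ follow the linear flows. We have $\rho=1$ whenever $w_1\ge\|w\|/2$ and $\chi_D(z)=0$. The first condition holds for a third of each period. The second fails for total time at most $2|D|$, because $\int_{\mathbb R}\mu_D(e^{sJ}z)\,ds=|D|$.

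Thus $\int_0^s\rho\ge s/3-C$ on every orbit, which gives the stated decay for $(w,z)$. It follows for $y$ because $|\Gamma w_1\Omega|\le C\|w\|$.

*Step 3: a favourable event.* Let $N^y=\langle N,e_0\rangle$, and let $W^w,W^z$ be the other components of $W$. Consider the event that $N^y$, $\int\sigma e^{-rJ_0}dW^w$ and $\int\sigma e^{-rJ}dW^z$ all stay within $1/200$ of zero forever. Its probability $p_0$ is positive, since a centered Gaussian measure on the separable space $C([0,\infty],H)$ charges every ball about $0$. It does not depend on $S$.

For large $n$ put

$$\ell_n=\log(1/\sigma_n),\qquad\varepsilon_n=K_1\sigma_n\sqrt{\ell_n},\qquad m_n=\lceil K_2\ell_n\rceil .$$

Divide $I_n=[n/100,(n+1)/100]$ into $m_n$ equal pieces $P_i$. Let $G_i$ be the integral of $N^y$ over the right half of $P_i$, minus that over the left half, divided by $|P_i|$. We require

$$\operatorname{osc}_{[n/100-1,\;n/100+1]}N^y\le\varepsilon_n,\qquad\sum_i|G_i|>506\,\varepsilon_n. \tag{3.12}$$

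For $K_1$ large, A2 and the reflection principle show that the first condition fails with probability at most $C\sigma_n^2$.

The $G_i$ are independent centered Gaussians with standard deviations at least $c\sigma_n/\sqrt{m_n}$. For $K_2$ large, failure of the second condition therefore implies $\sum|g_i|\le m_n/4$, where the $g_i$ are independent standard normals. Since $\mathbb Ee^{-|g_i|}<e^{-1/2}$, this has probability at most $e^{-m_n/4}\le\sigma_n^2$.

For all large $S$, we may thus add two requirements to our event and keep probability at least $p_0/2$. The first is (3.12) for all $n\ge100(S-1)$. The second is $|N^y_s-N^y_{S/2}|\le\eta/4$ for all $s\ge S/2$. We take $S$ large enough also for the deterministic inequalities below.

*Step 4: the sign changes occur on time.* On this event, solve the noisy system from $x^*$ with $\rho$ replaced by $0$ and $\Gamma,\Gamma_0$ replaced by $1$. Along this path the true $\Gamma$ and $\Gamma_0$ equal $1$, and

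$$|w_1(s)-\cos s|\le\tfrac1{200},\qquad\mu_{[s-d,s+d]}(z_s)\ge\tfrac34 .$$

The drift of $y$ is $b=-100y+w_1\Omega$, which equals $-100y$ for $|y|\ge3\eta$. Hence $|y|\le1$ always, and $|y_s|\le3.5\eta$ for $s\ge S-1$. The path stays within distance $4$ of $x^*$ and has norm at least $1$. By uniqueness, it suffices to show that the true $\rho$ vanishes along it.

For $s\le S$ this holds because $\chi_D=1$. For $s>S$ we must show that $w_1(s)>\frac14$ implies $y_s\ge\eta$. The opposite sign is symmetric.

Suppose $w_1(s)>\frac14$. Then $w_1\ge\frac18$ on $[s-0.1,s]$. Choose $n$ with $I_n\subset[s-0.06,s-0.02]$ and write $\varepsilon=\varepsilon_n$, so that $\sigma_n\le\varepsilon\le\eta/2$. For $j\le k_n$ we have $q_j\le\sqrt n$, hence $\chi_{[q_j,\infty)}=1$ on $[s-0.1,s]$. Thus $\Omega\ge\omega(|y|)/2$ for $2^{-k_n}\le|y|\le2\eta$. With (3.11), this gives

$$b\ge\omega(|y|)/32-\sigma_n\quad(|y|\le2\eta),\qquad b\ge200\eta\quad(y\le-2\eta). \tag{3.13}$$

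Let $Y=y-N^y+N^y_{n/100}$. Then $\dot Y=b$, $|Y-y|\le\varepsilon$, and $Y_{s-0.1}\ge-4\eta$. By (3.13),

$$\dot Y\ge\min\{\omega(|Y|)/128,\ 200\eta\}\quad(-4\eta\le Y\le-2\varepsilon),$$

$$\dot Y\ge\omega(Y)/128\quad(2\varepsilon\le Y\le1.5\eta).$$

By (3.11), $Y\ge-2\varepsilon$ from time $s-0.07$ on. If $Y\ge2\varepsilon$ at some time in $I_n$, then $Y\ge1.5\eta$ within a further time $0.01$, and this persists until $s$. In that case $y_s\ge\eta$, as required.

Otherwise $|Y|\le2\varepsilon$ and $|y|\le3\varepsilon$ throughout $I_n$. Concavity and (3.13) give $\dot Y+\sigma_n\ge\Lambda|y|$, where $\Lambda=\omega(3\varepsilon)/(96\varepsilon)$. By (3.10), $\Lambda\ge m_n$. It follows that $Y$ has total variation at most $6\varepsilon$ on $I_n$, and that $\int_{I_n}|y|\le5\varepsilon/m_n$. Since $N^y$ differs from $y-Y$ by a constant,

$$\sum_i|G_i|\le\sum_i\operatorname{osc}_{P_i}Y+100\,m_n\int_{I_n}|y|\le506\,\varepsilon .$$

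This contradicts (3.12). ∎

**Remark 4.** The proof of (a) uses only that the oscillation of $N$ over intervals of fixed length tends to zero. Under A2, integration by parts derives this from the noise condition $a(t)\int_0^t\xi\to0$ of [1]. So (a) also gives a corrected form of the convergence theorem stated there.

## 4. Asymptotic property

When the linearization at the root is exponentially stable, the failures above can be avoided by truncating on the oscillation of the path. Restarts triggered by large single increments appear in [2]. Our rule controls increments over all time scales.

Put

$$\varpi(u)=(1+u)^{-1}+v(u/2)^{1/2},$$

which depends only on the gain. In the time scale of Remark 2, let the $k$-th run start from $x^*$ at time $\tau$. End it at the first $s$ for which

$$\|x_s-x_r\|\ge M(k)\,\varpi(r-\tau)\quad\text{for some }r\in[\tau,s]. \tag{4.1}$$

**Theorem 4.** *Let $f$ be locally Lipschitz and bounded on bounded sets, with a unique zero $\theta$, and suppose $\varphi_sx^*\to\theta$. Assume that near $\theta$*

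$$f(x)=\mathsf B(x-\theta)+O(\|x-\theta\|^2),\qquad\|e^{-s\mathsf B}\|\le Ce^{-\lambda s},$$

*for a bounded operator $\mathsf B$ and some $\lambda>0$. Under rule (4.1), with probability one there are finitely many truncations and $x(t)\to\theta$.*

*If also $a$ is $C^1$ and $a'/a^2\to-2\nu$ with $0\le\nu<\lambda$, then*

$$\frac{x(t)-\theta}{\sqrt{a(t)}}\Rightarrow N(0,\Sigma),\qquad\Sigma=\int_0^\infty e^{2\nu u}e^{-u\mathsf B}Qe^{-u\mathsf B^*}du .$$

**Proof.** Each run is bounded, as one sees by taking $r=\tau$ in (4.1). A completed run of length at most $1$ must oscillate by at least $M(1)\varpi(1)$. So truncation times cannot accumulate.

Use the equivalent norm $\|x\|_*=\sup_{s\ge0}e^{\lambda s}\|e^{-s\mathsf B}x\|$. Let $X$ be the untruncated solution from $x^*$ at time $\tau$, and put $n=N_\infty-N$ and $\eta=X+n$. There is $r_1>0$ such that the right derivative satisfies

$$D^+\|\eta\|_*\le-\tfrac\lambda2\|\eta\|_*+C\|n\|\qquad\text{when }\|\eta\|_*,\|n\|\le r_1 .$$

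Choose $T$ with $\|\varphi_Tx^*\|_*\le r_1/2$. The operator is Lipschitz near the compact orbit segment from $x^*$ to $\varphi_Tx^*$. For late $\tau$, Gronwall's inequality therefore gives $\|\eta_{\tau+T}\|_*\le r_1$, and the displayed inequality preserves this bound.

By Lemma 3.1, $\|n_{\tau+u}\|\le v(u)^{1/2}$ for late $\tau$. Integrating, we obtain

$$\|X_{\tau+u}\|\le C\big(e^{-\lambda u/4}+v(u/2)^{1/2}\big)\le C'\varpi(u),$$

with $C'$ independent of $\tau$. A late run with $M(k)>2C'$ is therefore never truncated.

By (4.1), the last run is Cauchy and has a limit. Since $N$ converges, so does $\int f(x_s)\,ds$. The limit is thus a zero of $f$, and equals $\theta$.

Normality follows by the usual linearization (cf. [15]). We have $\sigma'/\sigma\to-\nu$ and $\sigma\to0$. Let

$$G_s=\int_0^se^{-(s-r)\mathsf B}\sigma(r)\,dW_r .$$

The estimate above, applied to the linear equation, gives $G_s\to0$ almost surely. The centered Gaussian vector $G_s/\sigma(s)$ has covariance

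$$\int_0^s\frac{\sigma(s-u)^2}{\sigma(s)^2}\,e^{-u\mathsf B}Qe^{-u\mathsf B^*}du ,$$

which tends to $\Sigma$ in trace norm by dominated convergence.

The difference $R=x-G$ tends to zero and eventually satisfies $\dot R=-\mathsf BR+O(\|R\|^2+\|G\|^2)$. Fix $\lambda'\in(\nu,\lambda)$. For a finite random $C_1$ and all large $s$,

$$\|R_s\|\le C_1e^{-\lambda's}+C\int_0^se^{-\lambda'(s-r)}\|G_r\|^2\,dr .$$

The first term is $o(\sigma(s))$. The second has expectation $o(\sigma(s))$, because $\mathbb E\|G_r\|^2\le C\sigma(r)^2$. Hence $R_s/\sigma(s)\to0$ in probability. ∎

**Remark 5.** The operators of Theorems 2(b) and 3(b) satisfy the hypotheses on $f$ in Theorem 4. If $f$ is $L$-Lipschitz, then $\lambda\le\|\mathsf B\|\le L$, so the normality condition $\nu<\lambda$ forces $I_L=\infty$. Thus every gain meeting this condition lies in the range where, by Theorem 2, stability and norm truncation do not guarantee convergence.
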